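# Hyperparameter Tuning for Fitted Q-Evaluation with Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many regressions are needed to tune fitted Q-evaluation (FQE). With $K$ hyperparameter configurations and time horizon $H$, running every configuration once takes $KH$ regressions, and the hyperparameter-free method of Miyaguchi (2022) takes $K^2H$. We show that $\tilde O(K+H)$ suffice, even if all but one of the configurations behave arbitrarily. Up to a factor arbitrarily close to one and a remainder of order $n^{-1/2}$ in the validation size, the error bound is the one obtained by knowing the best configuration. Our method checks many FQE steps with a single regression by averaging their inputs. We also prove that $\Omega(K+H)$ regressions are necessary, and that $\Omega(KH)$ are necessary for methods that either return a single configuration or never mix different time steps.

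## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from logged transitions. A standard tool is FQE (Le et al., 2019), which solves one regression problem per time step. Its accuracy depends on the hyperparameters of the regressor, and its cost is dominated by the number of fits.

Miyaguchi (2022) models each configuration as a black-box approximation of the Bellman operator, so that one call to an operator is one fit. His Regret Minimization (RM) competes with the most accurate of $K$ operators and has no hyperparameter of its own. It applies every operator to every iterate of every operator, which takes $K^2H$ calls.

It is natural to expect that $KH$ is the best one can hope for. A configuration may fail at a single step, one such failure may ruin the estimate, and only one other configuration may be able to expose it. It seems that every pair of a step and a configuration must be examined.

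In this paper, we show that the cost is instead additive in $K$ and $H$. The true Bellman operator is affine, so an accurate candidate can check an *average* of steps in one call. The failures large and frequent enough to affect the policy value turn out to survive this averaging. We call the resulting algorithm *Pooled Regret Minimization* (PRM).

Section 2 describes the setting. Section 3 gives the lower bounds and the pooling inequality, and Section 4 derives the algorithms summarized in Table 1. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendix.

**Table 1.** Each algorithm has OPE error at most $CD\{\alpha\varepsilon+\tilde O(\text{remainder})\}$. Here $C$ is the time constant, $D$ the off-policy factor and $\varepsilon$ the error of the best operator. The constant $\eta\in(0,1/20]$ is arbitrary. The lower bounds hold for every finite $\alpha$ and every vanishing remainder.

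| Method | Calls | $\alpha$ | Remainder |
|---|---|---|---|
| RM (Miyaguchi, 2022) | $O(K^2H)$ | $3$ | $Cn^{-1/4}$ |
| **PRM** | $\tilde O(K+H)$ | $1+20\eta$ | $Cn^{-1/2}$ |
| PRM followed by selection | $KH+\tilde O(K+H)$ | $3+40\eta$ | $Cn^{-1/2}$ |
| Any method | $\Omega(K+H)$ | | |
| Any selector or unpooled method | $\Omega(KH)$ | | |

## 2 Preliminary

Let $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The notation $\tilde O$ treats $\eta$ as a constant and hides logarithmic factors in $K,H,n$ and $1/\delta$. All functions and operators are assumed measurable.

### 2.1 Offline Policy Evaluation

Consider a Markov decision process (MDP) on $\mathcal S\times\mathcal A$ with rewards in $[0,1]$, discount factor $\gamma\in[0,1]$ and horizon $H<\infty$. The initial distribution $S_1$ and the policy $\pi$ are known. We want to estimate $J(\pi)=\mathbb E^\pi\sum_{h=1}^H\gamma^{h-1}r_h$. For a function $Q$, write $J(Q)=\mathbb E^\pi Q(s_1,a_1)$ and $\Delta J(Q)=J(Q)-J(\pi)$. Put $C_h=\sum_{i=1}^h\gamma^{i-1}$ and $C=C_H$.

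The validation data $\mathcal D$ consist of $n$ independent transitions $(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\mu$. We attach to each an action $a'\sim\pi(s')$. Let $\|\cdot\|_2$ be the $L^2(\mu)$-norm. We assume that the law of $(s_h,a_h)$ under $\pi$ has a density $w_h$ with respect to $\mu$, and put $D=\max_{h\le H}\|w_h\|_2$.

### 2.2 Fitted Q-Evaluation

The Bellman operator is $(B_\pi f)(s,a)=\mathbb E[r+\gamma f(s',a')\mid s,a]$. It is affine, with linear part $\gamma P_\pi$.

A *candidate* is an arbitrary map $X$ from $[0,C]$-valued functions to $[0,2C]$-valued functions. This output range is wider than in Miyaguchi (2022), so that $B_\pi$ itself is always admissible. We are given candidates $X_1,\dots,X_K$ that are independent of $\mathcal D$, such as regression routines run on a separate training set. The error of the best one is
$$
\varepsilon=\min_{k\in[K]}\ \sup_{f:\,\mathcal S\times\mathcal A\to[0,C]}\|X_kf-B_\pi f\|_2 .
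$$
FQE with $X$ starts from $Q^X_0=0$, obtains $Q^X_h$ by clipping $XQ^X_{h-1}$ to $[0,C_h]$, and returns $Q^X=Q^X_H$. Since $B_\pi Q^X_{h-1}$ takes values in $[0,C_h]$, clipping cannot increase the error of a step.

For any sequence $Q_{1:H}$ with $Q_0=0$, define the residuals $e_h=Q_h-B_\pi Q_{h-1}$. Following Miyaguchi (2022), its *precriterion* is
$$
\tilde{\mathcal C}(Q_{1:H})=\sum_{h=1}^H\omega_h\|e_h\|_2,\qquad \omega_h=\gamma^{H-h}/C .
$$
Telescoping gives $Q_H-B_\pi^H0=\sum_h(\gamma P_\pi)^{H-h}e_h$. Hence $\Delta J(Q_H)=\sum_h\gamma^{H-h}\mathbb E_\mu[w_{H-h+1}e_h]$, and by the Cauchy–Schwarz inequality
$$
|\Delta J(Q_H)|\le CD\,\tilde{\mathcal C}(Q_{1:H}).\tag{1}
$$
In particular, FQE with the best candidate has error at most $CD\varepsilon$. This is our benchmark.

### 2.3 Cost of Tuning

A *method* sees $(\mathcal S,\mathcal A,S_1,\pi,H,\gamma)$ and $\mathcal D$, may randomize, and outputs a function $\hat Q$. It accesses the candidates only through *calls*. In a call, it submits a pair $(k,f)$ and receives the whole function $X_kf$.

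**Problem 1.** How many calls are needed to guarantee, with high probability, that $|\Delta J(\hat Q)|\le CD\{\alpha\varepsilon+o(1)\}$? Here $\alpha$ is a constant, and the remainder must vanish as $n\to\infty$ uniformly over MDPs and candidates.

## 3 Theoretical Results

We first identify two features that force a multiplicative cost. We then give the inequality on which the additive cost rests.

### 3.1 Lower Bounds on the Number of Calls

**Definition 1 (Selectors and unpooled methods).** A method is a *selector* if it names an index $\hat k$ and its output is taken to be $Q^{X_{\hat k}}$. A method is *unpooled* if it declares a stage $h\in[H]$ for each call and obeys the following rules.

1. Calls of stage 1 submit $f=0$.
2. A call of stage $h>1$ submits a function lying pointwise between the minimum and the maximum of the answers, clipped or not, to earlier calls of stage $h-1$.

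RM has both properties. Unpooled methods also include choosing a new candidate at every step, ensembling candidates within a step, and abandoning unpromising runs early.

**Proposition 1 (Lower bounds).** Let $K\ge2$, $H\ge3$, $\gamma=1$, $n\ge1$ and $\epsilon_0\in(0,1)$. Consider

- (i) any method making at most $\max\{H-2,K/4\}$ calls, or
- (ii) any unpooled method making at most $K(H-2)/4$ calls, or
- (iii) any selector making at most $KH/4$ calls.

Then there are a finite MDP, a distribution $\mu$ and $K$ candidates with $D\le2\sqrt H$ and $\varepsilon\le\epsilon_0$ such that $|\Delta J(\hat Q)|\ge H^{-2}$ with probability at least $1/3$. In case (ii), one can take $\varepsilon=0$.

*Proof.* See Section A.1.

Neither the error $H^{-2}$ nor the bound on $D$ depends on $n$ or $\epsilon_0$. Thus none of these methods solves Problem 1, however large $\alpha$ is.

### 3.2 Pooling Inequality

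Let $\omega$ be any probability vector on $[H]$, and put $\bar\omega_h=(\omega_h+1/H)/2$. The *scales* are $m=1,2,4,\dots,2^{\ell-1}$, where $\ell=\lceil\log_2(4H)\rceil$.

**Definition 2 (Pool).** A *pool of scale $m$* is the multiset $G$ obtained by drawing $m$ independent indices from $\bar\omega$ and keeping each independently with probability $1/2$. Empty pools are ignored. For a sequence $(x_h)$, write $x_G=|G|^{-1}\sum_{h\in G}x_h$.

**Proposition 2 (Pooling inequality).** Fix $\eta\in(0,1]$ and vectors $e_1,\dots,e_H$ in a normed space. Draw $M$ independent pools of each scale and let $u=\max_G\|e_G\|$, with $u=0$ if all pools are empty. With probability at least $1-e^{-\eta M/16}$,
$$
\sum_{h=1}^H\omega_h\,(\|e_h\|-2u)_+\le\eta u .
$$

*Proof.* See Section A.2.

In particular, $\sum_h\omega_h\|e_h\|\le(2+\eta)u$, so logarithmically many pooled residuals control the whole precriterion. The reason is a balance between size and frequency. Residuals of $m$ times the tolerated size matter only if they occur at roughly a fraction $1/m$ of the steps. A pool of scale $m$ is then likely to contain one, and it dilutes that residual by at most $m$.

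## 4 Algorithms

### 4.1 A First Attempt

One could run FQE with a few candidates and compare it against all $K$ at a few random steps. This is an unpooled method, so it fails by Proposition 1(ii). It misses rare, large residuals.

Pools repair this defect. Write $f_h=Q_{h-1}$ for the input of step $h$. Since $B_\pi$ is affine, $e_G=Q_G-B_\pi f_G$, and so the single call $X_kf_G$ lets candidate $k$ check the whole pool.

Three difficulties remain. A failed check does not say which step was wrong. Removing one faulty candidate per run could require $K$ runs. Finally, $\varepsilon$ is unknown, and the data reveal only differences between squared errors.

### 4.2 Pooled Regret Minimization (PRM)

Fix $\eta\in(0,1/20]$ and $\delta\in(0,1)$, and set
$$
T=\Big\lceil\frac8{\eta^3}\ln\frac{4K^2}\delta\Big\rceil,\qquad
b=\Big\lceil\frac8{\eta^3}\ln\frac{4THK}\delta\Big\rceil,\qquad
M=\Big\lceil\frac{16}\eta\ln\frac{8T}\delta\Big\rceil .
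$$
Take disjoint folds $\mathcal D_1,\dots,\mathcal D_T$ of size $n_0=\lfloor n/T\rfloor$. The squared Bellman loss on fold $t$ is
$$
\mathcal L_t(g;f)=\frac1{n_0}\sum_{\mathcal D_t}\{r+\gamma f(s',a')-g(s,a)\}^2 .
$$
The *trimmed mean* of $b$ numbers discards the $\lfloor\eta b\rfloor$ largest and the $\lfloor\eta b\rfloor$ smallest and averages the rest. We apply it to functions pointwise.

**Algorithm 1 (PRM).** Let $p_1$ be uniform on $[K]$. For $t=1,\dots,T$, do the following.

1. **Run.** Set $Q_0=0$. For $h=1,\dots,H$, put $f_h=Q_{h-1}$ and draw a fresh committee $k_1,\dots,k_b$ independently from $p_t$. Let $Q_h$ be the trimmed mean of $X_{k_1}f_h,\dots,X_{k_b}f_h$, clipped to $[0,C_h]$. Store it as $Q_{t,h}$.

2. **Audit.** Draw $M$ pools of each scale. For each pool $G$, call every candidate on $f_G$. Let $k_G$ minimize $\mathcal L_t(X_kf_G;f_G)$, and put $\phi_G=Q_G-X_{k_G}f_G$. Compute the score
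$$
\tau_t=\max\Big\{\frac{C^2}n,\ \max_{h\in[H],\,G}\big[\mathcal L_t(Q_h;f_h)-\mathcal L_t(Q_h-\phi_G;f_h)\big]\Big\}.
$$
Let $\hat h_t$ attain the inner maximum. If all pools are empty, take $\tau_t=C^2/n$ and $\hat h_t=1$.

3. **Reweight.** With probability $\eta$ take $h=\hat h_t$, and otherwise draw $h\sim\omega$. Call every candidate on $f_h$ and compute the Bellman regrets
$$
\rho_{h,k}=\mathcal L_t(X_kf_h;f_h)-\min_j\mathcal L_t(X_jf_h;f_h).
$$
Set $p_{t+1}(k)\propto p_t(k)(1-\eta\xi_k)$, where $\xi_k=\min\{1,\eta\rho_{h,k}/\tau_t\}$.

Let $\lambda_t=\tau_t^{-1}/\sum_i\tau_i^{-1}$ and $\hat Q_h=\sum_t\lambda_tQ_{t,h}$. Return $\hat Q=\hat Q_H$.

Each of the three difficulties is handled by one part of the algorithm. The audit locates a bad step by trying the correction $\phi_G$ on every step, which costs no calls. A trimmed mean is bad only if a sizable fraction of the weight $p_t$ is bad, so one bad step discredits many candidates at once. The score $\tau_t$ stands in for the unknown error scale, and the weights $\lambda_t$ suppress failed runs.

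Let $\mathcal V$ be the set of functions that PRM submits, and put
$$
\varepsilon_{\mathcal V}=\min_k\max_{f\in\mathcal V}\|X_kf-B_\pi f\|_2\le\varepsilon,
\qquad
\zeta^2=\frac{13C^2}{\eta n_0}\ln\frac{40THKM\ell}\delta .
$$

**Proposition 3 (Guarantee of PRM).** Let $n\ge T$. PRM makes at most $T\{Hb+K(M\ell+1)\}=\tilde O(K+H)$ calls. With probability at least $1-\delta$,
$$
\tilde{\mathcal C}(\hat Q_{1:H})\le\sum_{t=1}^T\lambda_t\,\tilde{\mathcal C}(Q_{t,1:H})\le(1+20\eta)\,\varepsilon_{\mathcal V}+4\zeta,\tag{2}
$$
and consequently
$$
|\Delta J(\hat Q)|\le CD\big\{(1+20\eta)\,\varepsilon+\tilde O(Cn^{-1/2})\big\}.
$$
Inequality (2) remains valid if $\omega$ is any probability vector and $C$ is any number with $C\ge C_H$.

*Proof.* See Section A.3.

Together with Proposition 1(i), this answers Problem 1: the number of calls is $K+H$ up to logarithmic factors. Note that (2) only requires one candidate to be accurate on the submitted functions. This matters for regressors trained on finite samples, which need not be accurate on all bounded functions.

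### 4.3 Returning a Single Configuration

If one configuration must be named, we can run each candidate once and compare it with PRM.

**Proposition 4 (Selection).** Let $n\ge T$ and let $\hat k$ minimize $|J(Q^{X_k})-J(\hat Q)|$. This selector makes $KH+\tilde O(K+H)$ calls. With probability at least $1-\delta$,
$$
|\Delta J(Q^{X_{\hat k}})|\le CD\{(3+40\eta)\varepsilon+8\zeta\}.
$$

*Proof.* See Section A.4.

By Proposition 1(iii), this cost is also optimal up to logarithmic factors. Naming a good configuration is therefore harder than matching its error bound, and quadratically so when $K=H$.

### 4.4 Infinite Time Horizon

Let $H=\infty$, $\gamma<1$, $C=1/(1-\gamma)$ and $w=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}w_h$. Put $H_0=\lceil C\ln n\rceil$ and $H_1=\lceil H_0/\eta\rceil$. Run PRM with $H_0+H_1$ steps and uniform $\omega$, and return
$$
\bar Q=\frac1{H_1}\sum_{h=H_0+1}^{H_0+H_1}\hat Q_h .
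$$

**Proposition 5 (Infinite horizon).** Let $n\ge T$. This method makes $\tilde O(K+C)$ calls. With probability at least $1-\delta$,
$$
|\Delta J(\bar Q)|\le(1+\eta)\,C\|w\|_2\{(1+20\eta)\varepsilon+4\zeta\}+C/n .
$$

*Proof.* See Section A.5.

### 4.5 Comparison of Algorithms

**Time complexity.** Suppose a call, including the evaluation of its answer on the data, takes $O(n)$ time. Then RM takes $O(K^2Hn)$ time and PRM takes $\tilde O((K+H)n)$. Miyaguchi's infinite-horizon method RM-FP uses $O(Kn^{1/4}+K^2)$ calls. Its error bound is informative only when $n^{1/4}\gtrsim C$, where this budget is at least of order $KC$.

**Hyperparameters.** PRM needs no kernel, critic class, or knowledge of $\varepsilon$ or $D$. Apart from the confidence level $\delta$, its only parameter is $\eta$, which can be fixed once for all problems. The choice $\eta=1/20$ gives $\alpha=2$.

**Constants.** Let $\Lambda=\ln(2KH/(\eta\delta))$. PRM makes $O(\eta^{-6}\Lambda^2H+\eta^{-4}\Lambda^3K)$ calls, and $\zeta=O(\eta^{-2}\Lambda Cn^{-1/2})$. The constants are large, and we do not claim a speedup at practical sizes.

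**Other recursions.** The second inequality in (2) uses only that $f_h$ is determined by the earlier iterates of its run and takes values in $[0,C_{h-1}]$. Taking $f_h(s,a)=\max_{\tilde a}Q_{h-1}(s,\tilde a)$ gives the same bound on the $\lambda$-averaged residual norms of fitted Q-iteration, with the same number of calls.

## 5 Related Work

The operator formulation, the precriterion, the bound (1) and the Bellman regret are from Miyaguchi (2022). He also uses the affinity of $B_\pi$, to turn an average of iterates into an approximate fixed point. His kernel method makes $KH$ calls but requires a choice of kernel.

Comparing squared losses to cancel the variance of the target goes back to Antos et al. (2008). Farahmand and Szepesvári (2011) and Zitovsky et al. (2023) select value functions using auxiliary regressions. Lee et al. (2022) obtain an $n^{-1/2}$ oracle inequality for $K$ nested classes with $O(Hk_*K)$ regressions, where $k_*$ indexes the smallest complete class. Our rate comes from a standard Bernstein argument of the same kind. The contribution here is the number of calls.

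The tournaments of Zhang and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) need no auxiliary regression, and they apply to Q-functions from any source. However, they start from $K$ finished Q-functions, which FQE takes $KH$ calls to produce. Successive halving over FQE iterations (Jamieson and Talwalkar, 2016) and choosing a configuration at each Bellman update (Vincent et al., 2025) are unpooled in our model. Aamand et al. (2026) study near-linear-time selection among distributions, where there is no horizon. We know of no earlier guarantee for tuning FQE with $o(KH)$ calls.

PRM borrows several classical ideas:

- Pooled tests are due to Dorfman (1943), and checking linear computations on random combinations is due to Freivalds (1979). Jain et al. (2023) use group testing to find unreliable workers in exact matrix–vector multiplication.
- The proof of Proposition 2 adapts the symmetrization argument for the converse of the weak law of large numbers.
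- Relying on one honest party among many is the setting of refereed delegation (Canetti et al., 2013), in which every server performs the full computation.
- Trimmed means are a standard defense against faulty workers (Yin et al., 2018).
- The reweighting is the multiplicative update of Littlestone and Warmuth (1994), applied to the learner's own runs as in Ross et al. (2011).

## 6 Conclusion

Up to logarithmic factors, tuning FQE over $K$ black-box configurations takes $K+H$ regressions. Reaching this cost requires both mixing time steps and giving up on naming one configuration. Our results are theoretical, and the lower bounds concern black-box operators rather than particular regressors. The optimal dependence on $\eta$ and a version with practical constants remain open.

## A Proofs

### A.1 Proof of Proposition 1

In each case we draw a random instance and bound the failure probability on average, so that some fixed instance attains the bound. There is one action, unspecified rewards are zero, and $\bot$ is an absorbing state. The index $k^*\in[K]$ and the sign $\theta\in\{\pm1\}$ are uniform and independent of everything else. The terms $o(1)$ refer to $N\to\infty$ with $H,n,\epsilon_0$ fixed, and are uniform over methods.

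**Case (i).** The states are $\bot$ and the triples $(j,i,x)\in[H]\times[N]\times\{\pm1\}$, where $j$ is the layer. Let $z_1\equiv\theta$, and let $z_j(i)$, $j\ge2$, be independent uniform signs. The *label* of $(j,i,x)$ is $xz_j(i)$.

A state in layer $j<H$ moves to a uniform state of the same label in layer $j+1$. A state in layer $H$ moves to $\bot$, with reward 1 if its label is $+1$. Let $S_1$ be uniform on the states $(1,i,+1)$, so that $J(\pi)=\mathbf 1\{\theta=1\}$. Let $\mu$ put mass $1/(H+1)$ on $\bot$ and uniformly on each layer. Then $D^2=2(H+1)\le4H$.

For $j<H$,
$$
(B_\pi f)(j,i,x)=\bar f_{j+1}+xz_j(i)\,c_{j+1}(f),\qquad
c_j(f)=\frac1{2N}\sum_{i,x}xz_j(i)f(j,i,x),
$$
where $\bar f_j$ is the mean of $f$ on layer $j$. Let $X_{k^*}$ equal $B_\pi$, except that $c_j(f)$ is replaced by zero whenever $|c_j(f)|\le\epsilon_0$. Then $\varepsilon\le\epsilon_0$. All other candidates return zero.

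Call the sampled states, together with the indices $(j,i)$ of their successors, the *skeleton* of the data. It is independent of all the signs. The data are determined by the skeleton, by $\theta$, and by the signs at the at most $2n$ indices in the skeleton.

Suppose first that the method makes at most $H-2$ calls. Consider an ideal experiment in which the $l$-th call to $X_{k^*}$ is answered with $c_j(f)$ set to zero for all $j\le H-l+1$. Given $f$, this answer involves only those $z_j$ with $j\ge H-l+1$.

Condition on $k^*$, $\theta$, the method's randomness, the skeleton, the signs at its indices, and all $z_j$ with $j\ge H-l+2$. This fixes the function $f$ submitted in the $l$-th call to $X_{k^*}$. For $2\le j\le H-l+1$, the variable $c_j(f)$ then has mean at most $nH/N$ in absolute value and variance at most $H^2/(4N)$. By Chebyshev's inequality and a union bound over $(l,j)$, the ideal and real experiments coincide with probability $1-o(1)$.

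In the ideal experiment, the output is determined by the data, $k^*$, $z_3,\dots,z_H$ and the method's randomness. With probability at least $1-n^2/N$, no index of layer 2 occurs in the skeleton both as a sampled state and as a successor. For such a skeleton, flip $\theta$ and the signs $z_2(i)$ at all successor indices. This preserves the distribution and the output, but exchanges the values $0$ and $1$ of $J(\pi)$. Hence the real error is at least $1/2$ with probability at least $1/2-o(1)$.

Suppose next that the method makes at most $K/4$ calls. Consider the experiment in which every answer is zero. By the same flip, its error is at least $1/2$ with probability at least $1/2-o(1)$. This experiment is independent of $k^*$. Conditionally on it, $k^*$ is never called with probability at least $3/4$, and then the real experiment is identical. The failure probability is at least $3/8-o(1)$, which exceeds $1/3$ for large $N$.

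**Case (ii).** Let $m=H-1$ and let $j^*$ be uniform on $[m-1]$. The states are $\bot$, delay states $\mathsf d_1,\dots,\mathsf d_m$, countdown states $\mathsf c_1,\dots,\mathsf c_m$, and hidden states $(i,x)\in[N]\times\{\pm1\}$. A hidden state has label $xz(i)$, where the $z(i)$ are independent uniform signs. The transitions are as follows.

- For $j>1$, the state $\mathsf d_j$ moves to $\mathsf d_{j-1}$ and $\mathsf c_j$ moves to $\mathsf c_{j-1}$.
- The state $\mathsf d_1$ moves to a uniform hidden state of label $+1$.
- A hidden state of label $y$ moves to $\mathsf c_{j^*}$ with probability $(1+\theta y)/m$, to $\mathsf c_{j^*+1}$ with probability $(1-\theta y)/m$, and to each other $\mathsf c_j$ with probability $1/m$.
- The state $\mathsf c_1$ moves to $\bot$ with reward 1.

Let $S_1$ be uniform on the delay states. Let $\mu$ put mass $1/(2H)$ on each non-hidden state and spread the remaining $1/(2H)$ uniformly on the hidden states. Then $w_h\le4H$, so $D^2\le4H$.

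Define a reference MDP by setting $\theta=0$ and letting $\mathsf d_1$ move to a uniform hidden state. Let $B_0$ be its Bellman operator and $J_0$ its value. A trajectory starting at $\mathsf d_l$ and entering the countdown at $\mathsf c_j$ collects its reward if and only if $l+j\le m$. Therefore $J(\pi)=J_0+\theta/m^2$.

Let $X_{k^*}=B_\pi$ and let all other candidates be $B_0$. The function $g_h=B_0^h0$ takes values in $[0,1]$, is constant on the hidden states, and satisfies $g_h(\mathsf c_j)=\mathbf 1\{j\le h\}$. Hence $B_\pi g_{h-1}=g_h$ unless $h=j^*+1$. By induction, every call of stage $h$ submits $g_{h-1}$ and receives $g_h$, until the method calls $k^*$ at stage $j^*+1$.

With probability at least $1-n^2/N$, no hidden index $i$ occurs twice in the data. On this event, averaging over $z$ gives the data the same law as in the reference MDP, for every $(\theta,j^*,k^*)$. We may therefore couple the real data with reference data so that they differ with probability at most $n^2/N$.

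The experiment with reference data and answers from $B_0$ is independent of $(\theta,j^*,k^*)$. It avoids the pair $(k^*,j^*+1)$ with probability at least $3/4$. Its estimate is at distance at least $m^{-2}$ from $J_0+\theta/m^2$ for at least one sign $\theta$. The real failure probability is thus at least $3/8-n^2/N$, which exceeds $1/3$ for large $N$.

**Case (iii).** Take a single state with zero reward. Functions are then numbers, $B_\pi f=f$, $J(\pi)=0$ and $D=1$. Let $u_{k,0}=0$, and let $u_{k,1},\dots,u_{k,H-1}$ be independent and uniform on $(0,\epsilon_0)$. Define
$$
X_ku_{k,h-1}=u_{k,h}\quad(1\le h<H),\qquad X_ku_{k,H-1}=\mathbf 1\{k\ne k^*\},
$$
and $X_kf=f$ for all other $f$. Then $\varepsilon\le\epsilon_0$, while $\Delta J(Q^{X_k})=1$ for every $k\ne k^*$.

Consider an ideal experiment in which $X_k$ recognizes only $0$ and those $u_{k,h}$ that it has already issued, and in which its answer to $u_{k,H-1}$ is always 1. Each query is independent of the numbers not yet issued, so almost surely it equals none of them. Obtaining the final answer of a candidate takes at least $H$ calls to it, so this happens for at most $\lfloor K/4\rfloor$ candidates.

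The ideal experiment is independent of $k^*$. With probability at least $1-(\lfloor K/4\rfloor+1)/K\ge1/2$, the index $k^*$ is neither one of those candidates nor the selected one. The real experiment is then identical, and its error is 1. ∎

### A.2 Proof of Proposition 2

The function $\Psi(x)=\sum_h\omega_h(\|e_h\|-2x)_+$ is continuous and nonincreasing, so $\Psi(x_0)=\eta x_0$ for a unique $x_0\ge0$. The claim holds whenever $u\ge x_0$. We may thus assume $x_0>0$. Put $q_m=\bar\omega\{h:\|e_h\|>2mx_0\}$.

Suppose that one of the $m$ draws of a pool is an index $h$ with $\|e_h\|>2mx_0$. Let $S$ be the sum of the vectors kept from the other draws. At least one of $S$ and $S+e_h$ has norm above $mx_0$. Since $|G|\le m$, it follows that
$$
\mathbb P\{\|e_G\|>x_0\}\ge\tfrac12\{1-(1-q_m)^m\}\ge\tfrac14\min\{1,mq_m\}.
$$

If $q_m>0$ at the largest scale, then $mq_m\ge1$ there, because $m\ge2H$ and $\bar\omega_h\ge1/(2H)$. Otherwise, using $\omega\le2\bar\omega$,
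$$
\eta x_0=\sum_m\int_{2mx_0}^{4mx_0}\omega\{h:\|e_h\|>y\}\,dy\le4x_0\sum_mmq_m .
$$
In both cases $\sum_m\min\{1,mq_m\}\ge\eta/4$. By independence, the probability that no pool has $\|e_G\|>x_0$ is at most $e^{-\eta M/16}$. ∎

### A.3 Proof of Proposition 3

We first relate the empirical losses to the true errors. We then prove one lemma for each step of Algorithm 1. The index $t$ is omitted within a round. The quantities $X_kf_h$ and $\rho_{h,k}$ are defined for all $(h,k)$, whether or not PRM computes them.

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_N$ are i.i.d., $|Z_1-\mathbb EZ_1|\le c$ and $\operatorname{Var}Z_1\le v$, then their mean exceeds $\mathbb EZ_1+\sqrt{2vL/N}+2cL/(3N)$ with probability at most $e^{-L}$.

Define the shifted excess loss
$$
\mathcal E(g;f)=\mathcal L_t(g;f)-\mathcal L_t(B_\pi f;f)+2\zeta^2 .
$$

**Lemma 1 (Validation).** With probability at least $1-\delta/4$, in every round,
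$$
(1-\eta)\|g-B_\pi f\|_2^2+\zeta^2\le\mathcal E(g;f)\le(1+\eta)\|g-B_\pi f\|_2^2+3\zeta^2\tag{3}
$$
for all pairs $(g;f)$ of the forms
$$
(Q_h;f_h),\quad(X_kf_h;f_h),\quad(Q_G;f_G),\quad(X_kf_G;f_G),\quad(Q_h-Q_G+X_kf_G;f_h).
$$

*Proof.* There are at most $5HKM\ell$ such pairs per round. They are determined by the run and the pools, which are independent of $\mathcal D_t$. Fix a pair, and put $y=r+\gamma f(s',a')$ and
$$
Z=(g-y)^2-(B_\pi f-y)^2=(g-B_\pi f)(g+B_\pi f-2y).
$$
Here $g\in[-C,3C]$ and $y,B_\pi f\in[0,2C]$. Writing $d=\|g-B_\pi f\|_2^2$, we have $\mathbb EZ=d$, $Z\in[-4C^2,9C^2]$ and $\mathbb EZ^2\le25C^2d$.

Let $L=\ln(40THKM\ell/\delta)$. With probability at least $1-2e^{-L}$, the empirical mean of $Z$ differs from $d$ by at most
$$
\sqrt{\frac{50C^2dL}{n_0}}+\frac{26C^2L}{3n_0}\le\eta d+\frac{13C^2L}{\eta n_0}=\eta d+\zeta^2 .
$$
A union bound completes the proof. ∎

Let $k^*$ attain $\varepsilon_{\mathcal V}$, and put $\sigma^2=(1+\eta)\varepsilon_{\mathcal V}^2+3\zeta^2$. In each round, let $e_h=Q_h-B_\pi f_h$ and
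$$
\beta_h=\min_k\mathcal E(X_kf_h;f_h),\qquad
y_h=\sum_kp_t(k)\min\{\rho_{h,k},\tau/\eta\},
$$
$$
v_h^2=\min\{(1-\eta)\|e_h\|_2^2,\ \beta_h+\tau\}.
$$
Thus $v_h\ge0$ is a truncated residual norm, and $\mathcal E(X_kf_h;f_h)=\beta_h+\rho_{h,k}$. Under (3),
$$
\beta_h\ge0,\qquad \beta_h+\rho_{h,k^*}\le\sigma^2 .\tag{4}
$$

In each of Lemmas 2–4, the conclusion holds whenever (3) holds, apart from an exceptional event of probability at most $\delta/4$. We bound these events conditionally on the data, using only the randomness of PRM.

**Lemma 2 (Run).** In every round and for every $h$,
$$
v_h^2\le\frac{1+\eta}{1-2\eta}\Big(\beta_h+y_h+\frac{\eta\tau}8\Big).
$$

*Proof.* Given the data and the past, the regrets $\rho_{h,k}$ are fixed before the committee of step $h$ is drawn. There are at most $K$ nonempty sets of the form $\{k:\rho_{h,k}>x\}$. For such a set, let $q$ be its $p_t$-mass and let $\hat q$ be the fraction of the committee in it. With $L=\ln(4THK/\delta)$, Bernstein's inequality and a union bound give
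$$
\hat q\le q+\sqrt{\frac{2qL}b}+\frac{2L}{3b}\le(1+\eta)q+\frac L{\eta b}\le(1+\eta)q+\frac{\eta^2}8
$$
for all $t,h,x$, with probability at least $1-\delta/4$. Since this holds for all $x$, we may integrate over $x\in[0,\tau/\eta]$, although $\tau$ is determined later. This yields
$$
\hat y_h:=\frac1b\sum_{i=1}^b\min\{\rho_{h,k_i},\tau/\eta\}\le(1+\eta)y_h+\frac{\eta\tau}8 .
$$

It remains to show that $v_h^2\le(\beta_h+\hat y_h)/(1-2\eta)$. This is immediate if $\hat y_h\ge\tau$. Otherwise the set $I=\{i:\rho_{h,k_i}>\tau/\eta\}$ has at most $j=\lfloor\eta b\rfloor$ elements.

For real numbers $x_1,\dots,x_b$ with trimmed mean $\bar x$, and any real $c$, we claim that
$$
(\bar x-c)^2\le\frac1{b-2j}\sum_{i\text{ kept}}(x_i-c)^2\le\frac1{b-2j}\sum_{i\notin I}(x_i-c)^2 .
$$
The first inequality is Jensen's. For the second, take the kept value farthest from $c$. If it is at least $c$, the $j$ largest values are at least as far from $c$. Otherwise the $j$ smallest are. Hence the $j$ largest terms $(x_i-c)^2$ can be chosen among the discarded ones, and deleting them lowers the total at least as much as deleting $I$.

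Apply this pointwise with $x_i=X_{k_i}f_h$ and $c=B_\pi f_h$, and integrate. Clipping does not increase the error, so (3) gives
$$
(1-\eta)\|e_h\|_2^2\le\frac1{(1-2\eta)b}\sum_{i\notin I}(\beta_h+\rho_{h,k_i})\le\frac{\beta_h+\hat y_h}{1-2\eta}.\qquad∎
$$

**Lemma 3 (Audit).** In every round,
$$
v_{\hat h}^2\ge0.9\,\tau-3\zeta^2,\tag{5}
$$
$$
\sqrt{1-\eta}\,\sum_h\omega_h\|e_h\|_2\le\sum_h\omega_hv_h+3\eta(\sqrt\tau+\sigma).\tag{6}
$$

*Proof.* Either $\tau=C^2/n\le\zeta^2$, or $\tau=\mathcal E(Q_{\hat h};f_{\hat h})-\mathcal E(Q_{\hat h}-\phi_G;f_{\hat h})$ for some $G$. In both cases (3) gives
$$
\tau\le\mathcal E(Q_{\hat h};f_{\hat h})\le(1+\eta)\|e_{\hat h}\|_2^2+3\zeta^2 .
$$
Since $(1-\eta)/(1+\eta)\ge0.9$ and $\beta_{\hat h}\ge0$, this proves (5).

For fixed $\phi$, the difference $\mathcal L_t(g;f)-\mathcal L_t(g-\phi;f)$ is affine in $(g,f)$. For $\phi=\phi_G$, it is at most $\tau$ at every pair $(Q_h,f_h)$. Averaging over $h\in G$ and using the definition of $k_G$, we get
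$$
\mathcal E(Q_G;f_G)\le\tau+\min_k\mathcal E(X_kf_G;f_G).
$$
Recall that $e_G=Q_G-B_\pi f_G$. By (3),
$$
(1-\eta)\|e_G\|_2^2\le\tau+\sigma^2\quad\text{for every pool }G,\tag{7}
$$
$$
(1-\eta)\|e_h\|_2^2-\beta_h\le\tau\quad\text{whenever }\{h\}\text{ is a pool}.\tag{8}
$$

The numbers $x_h=(1-\eta)\|e_h\|_2^2-\beta_h$ are fixed before the pools are drawn. Let $U$ be the smallest set of the form $\{h:x_h\ge x\}$ with $\omega(U)>\eta$. Each pool of scale 1 is a singleton in $U$ with probability at least $\eta/4$. So at least one of them is, except with probability $e^{-\eta M/4}\le\delta/(8T)$. By (8) and the minimality of $U$, the set $F=\{h:x_h>\tau\}$ then has $\omega(F)\le\eta$.

Let $u=\max_G\|e_G\|_2$. By Proposition 2, except with further probability $\delta/(8T)$,
$$
\sum_{h\in F}\omega_h\|e_h\|_2\le2u\,\omega(F)+\sum_h\omega_h(\|e_h\|_2-2u)_+\le3\eta u .
$$
For $h\notin F$ we have $v_h=\sqrt{1-\eta}\,\|e_h\|_2$, and (7) gives $\sqrt{1-\eta}\,u\le\sqrt\tau+\sigma$. This proves (6). A union bound over the rounds completes the proof. ∎

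Let $\omega^+_{t,h}=(1-\eta)\omega_h+\eta\mathbf 1\{h=\hat h_t\}$ be the law of the step used for reweighting. Put $\bar\tau=\sum_t\lambda_t\tau_t=T/\sum_t\tau_t^{-1}$.

**Lemma 4 (Reweighting).**
$$
\sum_t\lambda_t\sum_h\omega^+_{t,h}(\beta_{t,h}+y_{t,h})\le\frac{\sigma^2}{1-\eta}+\frac{\eta\bar\tau}8 .
$$

*Proof.* Let $\mathbb E_t$ denote expectation over the step drawn for reweighting in round $t$, given the data and everything before that draw. Put $\bar\xi=\sum_kp_t(k)\xi_k$ and $d_{t,k}=\mathbb E_t[\bar\xi-\xi_k/(1-\eta)]$. Then
$$
\mathbb E_t\frac{p_t(k)}{p_{t+1}(k)}
=\mathbb E_t\Big[1+\frac{\eta\xi_k-\eta\bar\xi}{1-\eta\xi_k}\Big]
\le1-\eta d_{t,k}\le e^{-\eta d_{t,k}} .
$$
Hence $\exp(\eta\sum_{i\le t}d_{i,k})/(Kp_{t+1}(k))$ is a nonnegative supermartingale starting at 1. By Markov's inequality, a union bound and $p_{T+1}(k)\le1$, with probability at least $1-\delta/4$,
$$
\eta\sum_{t=1}^Td_{t,k}\le\ln\frac{4K^2}\delta\le\frac{\eta^3T}8\qquad\text{for all }k.
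$$
In particular, this holds for the random index $k^*$.

Now $\mathbb E_t\bar\xi=(\eta/\tau_t)\sum_h\omega^+_{t,h}y_{t,h}$, and (4) gives $\rho_{h,k^*}\le\sigma^2-\beta_{t,h}$ with $\beta_{t,h}\ge0$. Therefore
$$
d_{t,k^*}\ge\frac\eta{\tau_t}\Big\{\sum_h\omega^+_{t,h}(\beta_{t,h}+y_{t,h})-\frac{\sigma^2}{1-\eta}\Big\}.
$$
Substitute this into the preceding bound and divide by $\eta^2\sum_t\tau_t^{-1}=\eta^2T/\bar\tau$. ∎

We can now combine the lemmas.

*Proof of Proposition 3.* Each round makes $Hb$ calls in the run, at most $KM\ell$ in the audit and $K$ in the reweighting. Since $B_\pi$ is affine, the residual of $\hat Q_h$ is $\sum_t\lambda_te_{t,h}$. The triangle inequality gives the first inequality in (2).

With probability at least $1-\delta$, the conclusions of Lemmas 1–4 all hold. Put $V^2=\sum_t\lambda_t\sum_h\omega_hv_{t,h}^2$. Average Lemma 2 with weights $\lambda_t\omega^+_{t,h}$. Bounding the left side by (5) and the right side by Lemma 4, we obtain
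$$
(1-\eta)V^2+\eta(0.9\,\bar\tau-3\zeta^2)\le\frac{1+\eta}{1-2\eta}\Big(\frac{\sigma^2}{1-\eta}+\frac{\eta\bar\tau}4\Big).
$$
For $\eta\le1/20$, we have $\frac{1+\eta}{4(1-2\eta)}\le0.3$ and $\frac{1+\eta}{(1-2\eta)(1-\eta)}\le1+5\eta$. Also $3\zeta^2\le\sigma^2$. Thus
$$
(1-\eta)V^2+0.6\,\eta\bar\tau\le(1+6\eta)\sigma^2 .
$$
By the Cauchy–Schwarz inequality,
$$
V+3\eta\sqrt{\bar\tau}\le\Big(\frac1{1-\eta}+15\eta\Big)^{1/2}(1+6\eta)^{1/2}\sigma\le(1+12\eta)\sigma .
$$
Finally, average (6) with weights $\lambda_t$ and apply Jensen's inequality. Using $\sigma\le\sqrt{1+\eta}\,\varepsilon_{\mathcal V}+\sqrt3\,\zeta$, we get
$$
\sum_t\lambda_t\,\tilde{\mathcal C}(Q_{t,1:H})
\le\frac{V+3\eta\sqrt{\bar\tau}+3\eta\sigma}{\sqrt{1-\eta}}
\le\frac{1+15\eta}{\sqrt{1-\eta}}\,\sigma
\le(1+20\eta)\varepsilon_{\mathcal V}+4\zeta .
$$
This proves (2), using only that $\omega$ is a probability vector and that $C\ge C_H$. The bound on the OPE error follows from (1). ∎

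### A.4 Proof of Proposition 4

Let $k^*$ attain $\varepsilon$. By the choice of $\hat k$,
$$
|\Delta J(Q^{X_{\hat k}})|\le|J(Q^{X_{k^*}})-J(\hat Q)|+|\Delta J(\hat Q)|\le|\Delta J(Q^{X_{k^*}})|+2|\Delta J(\hat Q)| .
$$
The first term on the right is at most $CD\varepsilon$ by (1). The second is bounded by (1) and (2). ∎

### A.5 Proof of Proposition 5

Let $Q^\pi$ be the fixed point of $B_\pi$, and put $e_j=\hat Q_j-B_\pi\hat Q_{j-1}$. Then
$$
\hat Q_h-Q^\pi=\sum_{j\le h}(\gamma P_\pi)^{h-j}e_j-(\gamma P_\pi)^hQ^\pi .
$$
For $h>H_0$, the last term is at most $C\gamma^{H_0}\le C/n$ in absolute value. Take expectations at the initial state-action pair and average over $H_0<h\le H_0+H_1$. Since $\sum_{h\ge j}\gamma^{h-j}w_{h-j+1}=Cw$,
$$
|\Delta J(\bar Q)|\le\frac C{H_1}\sum_{j=1}^{H_0+H_1}\mathbb E_\mu[w|e_j|]+\frac Cn
\le\frac{(1+\eta)\,C\|w\|_2}{H_0+H_1}\sum_{j=1}^{H_0+H_1}\|e_j\|_2+\frac Cn .
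$$
Apply (2) with uniform $\omega$. The number of calls is $\tilde O(K+H_0+H_1)=\tilde O(K+C)$. ∎
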